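\documentclass{article}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\diag}{diag}
\newtheorem{teo}{Theorem}
\newenvironment{pf}{\par\noindent\underline{proof}.\ }{\hfill$\Box$\par\medskip}

\begin{document}

\title{A short proof of the universality of the generalized eigenvalues of a Hankel pencil under spherical noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}

Barone proved that, for complex data with a spherical density, the condensed density of the generalized eigenvalues of the associated Hankel pencil does not depend on which spherical density is chosen, is circularly symmetric, and is unaffected by scaling. We deduce the whole theorem from one homogeneity identity, without computing any Jacobian or integral. As complements, we rederive his integral representation, with a corrected constant, and show that for spherical data the condensed density tends to the uniform measure on the unit circle. Concentration near the circle also holds for stationary data with a finite logarithmic moment whose $n$-variate densities are at most $e^{o(n^2)}$. An example shows that stationarity alone is not enough.

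\medskip
{\it Key words}: Hankel pencils; Pad\'e poles; spherical distributions.

{\it MSC}: 15B52, 60B20, 62E15

\section*{Introduction}

A complex measure with $p$ atoms $\zeta_j$ and weights $\gamma_j$ has moments
\begin{equation}\label{mom}
a_k=\sum_{j=1}^p\gamma_j\zeta_j^k,\qquad k=0,\dots,n-1,\quad n=2p.
\end{equation}
To recover the atoms from $a=(a_0,\dots,a_{n-1})$ one forms the Hankel matrices
$$U_0(a)=[a_{i+j}]_{i,j=0}^{p-1},\qquad U_1(a)=[a_{i+j+1}]_{i,j=0}^{p-1}$$
and solves $\det[U_1(a)-zU_0(a)]=0$. The solutions are the generalized eigenvalues of the pencil $[U_1,U_0]$. They are also the poles of the $[p-1,p]$ Pad\'e approximant of $\sum_k a_kz^{-k}$, and we call them the {\it poles} of $a$.

To tell a signal from noise one needs to know where the poles lie when the data are a vector $\ba$ of pure noise (bold letters are random). This is described by the {\it condensed density} $h_n$, the density of one of the $p$ poles picked at random. The noise is {\it spherical} if the law of $(\Re\ba,\Im\ba)$ is invariant under the orthogonal group of $\R^{2n}$.

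For complex Gaussian white noise, circular symmetry of $h_n$, independence of the variance and concentration on the unit circle are results of \cite{b05}. Bessis and Perotti \cite{bp} were led by simulations to conjecture a universal law, with uniform phase and Lorentzian modulus. The main theorem of Barone's paper \cite[Th.~3]{b12} establishes universality and uniformity of the phase for spherical noise. Its proof, the only one known to us, passes to the variables $(\zeta,\gamma)$ using results of \cite{b08}. It then whitens a Vandermonde Gram matrix, reduces the integral over $\gamma$ to ratios of idempotent quadratic forms, and invokes their beta law. For the phase it refers to a proof in \cite{b05}. More recently Dostoglou and Valettas \cite{dv} proved clustering of the zeros and poles of random Pad\'e approximants far from the diagonal, a different regime from the present one.

Here Barone's theorem (Theorem 1 below) is read off from a single observation: {\it replacing $a_k$ by $cw^ka_k$ multiplies every pole by $w$}. The parameter $c$ gives universality and scale invariance. The parameter $w$ gives circular symmetry and the existence of $h_n$. None of the steps listed above is needed. Both principles are classical. A scale invariant statistic has the same law under all spherical densities \cite[Ch.~2]{fkn}, and the substitution $a_k\to w^ka_k$ is the usual reason why the zeros of a Gaussian power series are rotation invariant \cite[Ch.~2]{hkpv}. The simplification consists in applying them to the data, before any change of variables.

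The rest of the paper is not needed for Theorem 1 and deals with the other statements of \cite{b12}. Theorem 2 recovers \cite[Ths.~2 and 4]{b12} and restores a factor $1/p!$ missing from the latter. In \cite[Th.~1]{b12} concentration on the unit circle is asserted for every stationary process. This is false in that generality, and Theorem 3 proves it under additional hypotheses.

There are two sections. The first contains the three theorems. The second contains a check of the constant for $n=4$ and the stationary counterexample.

\section{The condensed density of the generalized eigenvalues}

Let $n=2p\ge2$ and $G=\{a\in\C^n:\det U_0(a)\det U_1(a)\ne0\}$. Neither determinant vanishes identically, since each matrix can be the antidiagonal identity, so $G$ has full Lebesgue measure. Every $a\in G$ has $p$ nonzero poles, counted with multiplicity. For a Borel set $B\subset\C$ let $N_B(a)$ be the number of them in $B$, and put $N_B=0$ outside $G$. By definition $h_n$ is the density of the measure
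$$\mu_n(B)=\frac1p\,E[N_B(\ba)].$$

\begin{teo}
Let $\ba$ be spherical with a density. Then $h_n$ exists, and
\begin{itemize}
\item[(i)] it is the same for all such $\ba$;
\item[(ii)] it is unchanged when $\ba$ is replaced by $c\ba$, $c\ne0$;
\item[(iii)] it depends only on $|z|$. Thus, under $h_n$, modulus and phase are independent and the phase is uniform.
\end{itemize}
\end{teo}

\begin{pf}
Let $c,w\ne0$ and $D_w=\diag(1,w,\dots,w^{n-1})$. For the data $cD_wa$, the $(i,j)$ entry of $U_1-wzU_0$ is
$$cw^{i+1}\,(a_{i+j+1}-za_{i+j})\,w^{j}.$$
This matrix is therefore $U_1(a)-zU_0(a)$ with its rows and columns multiplied by nonzero constants. Hence $cD_w$ preserves $G$ and multiplies the poles by $w$:
\begin{equation}\label{key}
N_{wB}(cD_wa)=N_B(a).
\end{equation}

Taking $w=1$ gives (ii), and also $N_B(\ba)=N_B(\ba/\|\ba\|)$. The vector $\ba/\|\ba\|$ is uniform on the unit sphere whatever the spherical density. This gives (i).

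Take $c=1$ and $|w|=1$. Then $D_w$ is unitary, so $D_w\ba$ has the law of $\ba$, and (\ref{key}) gives $\mu_n(wB)=\mu_n(B)$. This is (iii).

It remains to see that $\mu_n$ has a density. Let $B$ have zero area. For each $a\in G$ the poles are nonzero, so $N_B(D_wa)=0$ for almost every $w$. By Fubini's theorem there is a $w\ne0$ with $N_B(D_wa)=0$ for almost every $a$. As $D_w$ is linear and invertible, $N_B=0$ almost everywhere, and $\mu_n(B)=0$.
\end{pf}

The same argument shows that the joint law of all the poles is universal and rotation invariant. Since only $\ba/\|\ba\|$ matters, the existence of a density for $\ba$ can be weakened to $P(\ba=0)=0$.

A third symmetry settles the Lorentzian question raised in \cite{bp,b12}. The unitary map $a_k\to a_{n-1-k}$ exchanges $U_0$ and $U_1$, up to reversing rows and columns, so it inverts the poles. For spherical noise the modulus therefore has median $1$. A Lorentzian centered at $1$ gives more mass to $(1,\infty)$ than to $(0,1)$, so it is never exactly the radial density.

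\medskip
By Theorem 1 we may study $h_n$ with whichever spherical law is convenient. For $\zeta\in\C^p$ with distinct entries put
$$W=[\zeta_j^k]_{0\le k<n,\ 1\le j\le p},\qquad Q=W^HW,\qquad \Delta=\prod_{i<j}(\zeta_j-\zeta_i).$$
Let $V$ consist of the first $p$ rows of $W$, so that $\det V=\Delta$, and let $Z=\diag(\zeta)$. Integrals over complex variables are with respect to Lebesgue measure, and $\per$ is the permanent.

\begin{teo}
If $\ba$ is spherical with a density, its poles, listed in random order, have the joint density
\begin{equation}\label{joint}
\rho_n(\zeta)=\frac{|\Delta|^8\,\per(Q^{-1})}{p!\,\pi^p\det Q},
\end{equation}
and $h_n(\zeta_1)=\int\rho_n(\zeta)\,d\zeta_2\cdots d\zeta_p$. In particular $h_2(z)=\pi^{-1}(1+|z|^2)^{-2}$.
\end{teo}

\begin{pf}
As in \cite{b08,b12} we use the map (\ref{mom}), that is $(\zeta,\gamma)\mapsto a=W\gamma$, with the $\zeta_j$ distinct and the $\gamma_j$ nonzero. We have $U_0=V\diag(\gamma)V^T$ and $U_1=V\diag(\gamma)ZV^T$. Hence
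\begin{equation}\label{det}
\det U_0=\Delta^2\prod_j\gamma_j,
\end{equation}
the poles are the $\zeta_j$, and $a$ determines the pairs $(\zeta_j,\gamma_j)$ up to order.

Conversely, if $\det U_0(a)\ne0$, there is a unique monic $q(z)=\sum_{l=0}^pq_lz^l$ with
\begin{equation}\label{rec}
\sum_{l=0}^pq_la_{i+l}=0,\qquad 0\le i<p.
\end{equation}
Then $U_0^{-1}U_1$ is the companion matrix of $q$, so the poles are the roots of $q$. If they are simple, solving the recurrence (\ref{rec}) gives $a=W\gamma$, with all $\gamma_j\neq0$ by (\ref{det}). They are simple for almost every $a$, because the discriminant of $q$ is a rational function of $a$ which is nonzero on the image of our map. Thus almost every $a$ has exactly $p!$ preimages.

The Jacobian matrix has columns $v(\zeta_j)$ and $\gamma_jv'(\zeta_j)$, where $v(z)=(z^k)_{k<n}$. Its determinant is $\pm\Delta^4\prod_j\gamma_j$: divide the Vandermonde determinant with nodes $\zeta_j,\zeta_j+t$ by $t^p$ and let $t\to0$. The real Jacobian is the squared modulus of this. So, if $\ba$ has density $f$,
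\begin{equation}\label{gen}
\rho_n(\zeta)=\frac{|\Delta|^8}{p!}\int_{\C^p}f(W\gamma)\prod_j|\gamma_j|^2\,d\gamma .
\end{equation}
By universality we may take $f(a)=\pi^{-n}e^{-\|a\|^2}$. The integral becomes $(\pi^p\det Q)^{-1}E\prod_j|\bg_j|^2$, where $\bg$ is a centered circular Gaussian vector with covariance $Q^{-1}$. For such vectors Wick's formula \cite[Sec.~2.1]{hkpv} states that $E\prod_j|\bg_j|^2=\per E[\bg\bg^H]$, and (\ref{joint}) follows.
\end{pf}

To compare with \cite[Th.~4]{b12}, let $p\ge2$ and let $\by$ be standard Gaussian in $\R^n=\C^p$. The kernel used there is $K=E\prod_j\by^TB_j\by$, where $B_j$ is the orthogonal projection onto the complex line through the $j$-th column of $Q^{-1/2}$. Taking $\bg=Q^{-1/2}\by/\sqrt2$ shows that
$$K=2^p\per(Q^{-1})\Big/\prod_j[Q^{-1}]_{jj}.$$
Let $S$ be the sum of the squared moduli of the Schur polynomials in $\zeta$, over the partitions with at most $p$ parts, each at most $p$. Let $S_j$ be the analogous sum with $\zeta_j$ omitted, over the partitions with at most $p-1$ parts, each at most $p+1$. The Cauchy--Binet formula, applied to $Q$ and to its principal minors of order $p-1$, gives $\det Q=|\Delta|^2S$ and $\prod_j[Q^{-1}]_{jj}=|\Delta|^{-4}S^{-p}\prod_jS_j$. Therefore
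$$h_n(\zeta_1)=\frac1{p!\,(2\pi)^p}\int K\,|\Delta|^2\,\frac{\prod_jS_j}{S^{p+1}}\,d\zeta_2\cdots d\zeta_p .$$
This is the formula of \cite{b12} divided by $p!$. The difference arises because the map (\ref{mom}) is treated there as one-to-one.

\medskip
For large $n$ the uniform law on a ball is a more convenient choice than the Gaussian. We use it to bound $\rho_n$ by the Coulomb gas with background charge on the unit circle (see \cite{bgz}), whose radial statistics factorize as in \cite{kos}. The passage to other laws is a comparison of densities at the scale $e^{n^2}$, in the spirit of \cite{bz}. For $\eps>0$ let
$$A_\eps=\{z:|z|<e^{-\eps}\ \mbox{or}\ |z|>e^{\eps}\}.$$

\begin{teo}
(a) If $\ba$ is spherical with a density, then $\mu_n(A_\eps)\le\sqrt{40/(n\eps)}$. As $n\to\infty$, $\mu_n$ converges weakly to the uniform measure on the unit circle.

(b) Let $\{\ba_k\}$ be strictly stationary with $E\log^+|\ba_0|<\infty$, and suppose that $(\ba_0,\dots,\ba_{n-1})$ has a density $f_n$ on $\C^n$ with $\sup f_n\le e^{o(n^2)}$. Then $\mu_n(A_\eps)\to0$ for every $\eps>0$.
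\end{teo}

\begin{pf}
Let $\bu$ be uniform on the unit ball of $\C^n$, which has volume $\pi^n/n!$. Put $M=\prod_j\max(1,|\zeta_j|)$. We first show that, for $a=W\gamma$ in this ball,
\begin{equation}\label{two}
|\det U_0|\le 2^p/M,\qquad \det Q\ge|\Delta|^2M^{2p}.
\end{equation}
For $|z|=1$ the rows of $U_1-zU_0$ have norm at most $2$, so $|\det(U_1-zU_0)|\le2^p$ by Hadamard's inequality. The geometric mean of the left side over the circle is $|\det U_0|M$ by Jensen's formula. This gives the first bound.

Next, $W$ consists of the two blocks $V$ and $TV$, where $T=VZ^pV^{-1}$. Thus $\det Q=|\Delta|^2\det(I+T^HT)$. After a unitary conjugation, $T$ is triangular with diagonal entries $\zeta_j^p$. By Cauchy--Binet, $\det(I+T^HT)$ is the sum of the squared moduli of all the minors of $T$, the empty minor being $1$. The principal minor on $\{j:|\zeta_j|>1\}$ has modulus $M^p$. This gives the second bound.

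Apply (\ref{gen}) to $\bu$. By (\ref{det}) we have $|\Delta|^8\prod_j|\gamma_j|^2=|\Delta|^4|\det U_0|^2$, and the ellipsoid $\|W\gamma\|\le1$ has volume $\pi^p/(p!\det Q)$. With (\ref{two}) and $\binom{2p}{p}\le4^p$ we obtain
\begin{equation}\label{gas}
\rho_n(\zeta)\le(16/\pi)^p\,|\Delta|^2M^{-2p-2}.
\end{equation}

Let $N=N_{A_\eps}$ and $t>0$. Expand the determinant $\Delta$ in (\ref{gas}). Distinct monomials are orthogonal for radial weights, so
$$E\,e^{tN(\bu)}\le16^p\,p!\prod_{k=1}^pI_k,\qquad
I_k=\int_0^\infty\frac{2r^{2k-1}\exp\big(t\,1_{A_\eps}(r)\big)}{\max(1,r)^{2p+2}}\,dr .$$
With $k'=p+1-k$, splitting the integral at $r=1$ gives
$$I_k\le\frac{1+e^{t-2\eps k}}{k}+\frac{1+e^{t-2\eps k'}}{k'}.$$
Thus $I_k\le2(p+1)/(kk')$ unless $\min(k,k')<t/(2\eps)$. There are at most $t/\eps$ such exceptional $k$, and for them the bound holds with an extra factor $e^t$. Since $(p+1)^p/p!=\prod_{k\le p}(1+1/k)^k\le e^p$ and $32e<e^5$,
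\begin{equation}\label{mgf}
E\,e^{tN(\bu)}\le\exp(5p+t^2/\eps).
\end{equation}

(a) By convexity $E\,N(\bu)\le5p/t+t/\eps$. Choosing $t=\sqrt{5p\eps}$ and using Theorem 1(i) gives the inequality. Theorem 1(iii) then identifies the limit.

(b) Fix $\delta>0$. Markov's inequality and (\ref{mgf}) with $t=\eps\delta p/2$ give
$$P(N(\bu)\ge\delta p)\le\exp(5p-\eps\delta^2p^2/4).$$
The set $\{N\ge\delta p\}$ is invariant under dilations by (\ref{key}). Hence, for every $R>0$,
$$P(N(\ba)\ge\delta p)\le P(\|\ba\|>R)+(\sup f_n)\,\frac{\pi^n}{n!}\,R^{4p}\exp(5p-\eps\delta^2p^2/4).$$
Take $R=\exp(\eps\delta^2p/32)$. The second term tends to $0$. The first is at most $nP(|\ba_0|>R/\sqrt n)$, which tends to $0$ because $E\log^+|\ba_0|<\infty$. So $\limsup\mu_n(A_\eps)\le\delta$, and $\delta$ was arbitrary.
\end{pf}

Part (b) covers i.i.d.\ noise with a bounded density on $\C$ and a finite logarithmic moment. It makes no assertion about the phase.

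\section{Examples}

The first example illustrates the constant in Theorem 2. Let $n=4$ and $\zeta_1=0$, and write $t=|\zeta_2|^2$ and $s=1+t+t^2$. Then $\det Q=ts$ and $\per(Q^{-1})=(2+ts)/(ts)^2$, so
$$h_4(0)=\frac1{2\pi}\int_0^\infty\Big(\frac{2t}{s^3}+\frac{t^2}{s^2}\Big)dt
=\frac1{2\pi}\Big[-\frac{3t^3+3t^2+4t+2}{3s^2}\Big]_0^\infty=\frac1{3\pi}.$$
A formal Kac--Rice computation for Gaussian data, on which none of our proofs depends, gives the same value without using (\ref{mom}):
\begin{align*}
2h_4(0)&=E\big[\,|\ba_0\ba_3-\ba_1\ba_2|^2\,\delta(\ba_1\ba_3-\ba_2^2)\big]\\
&=\frac1\pi\int_0^\infty\!\!\int_0^\infty\Big(1+\frac{x^3}{y^2}\Big)e^{-x-y-x^2/y}\,dx\,dy=\frac2{3\pi}.
\end{align*}
Here $x=|a_2|^2$ and $y=|a_3|^2$, and the substitution $y=tx$ leads back to the previous integral.

\medskip
The second example is a bounded, strictly stationary process, with bounded densities of every order, for which
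\begin{equation}\label{cex}
\mu_n(\{|z|<1/2\})\ge1/16\qquad\mbox{for all } n=4^j,\ j\ge1.
\end{equation}
It contradicts \cite[Th.~1]{b12} and shows that the growth condition on $f_n$ in Theorem 3(b) cannot be dropped.

Let $c_j=10^{-4^j}$. Take $\mathbf m_j$ uniform on $\{0,\dots,4^j-1\}$ and $\mathbf x_{j,l}$, $0\le l<4^j$, uniform on the unit disc, all independent. Put
$$\ba_k=\sum_{j\ge1}\Big(c_j\,1_{\{k\bmod 4^j=\mathbf m_j\}}+c_{j+1}\,\mathbf x_{j,\,k\bmod4^j}\Big).$$
The sum is bounded, and it is stationary because the summands are independent stationary processes. The variables $\mathbf x_{j,l}$, for any one $j$ with $4^j\ge n$, give $(\ba_0,\dots,\ba_{n-1})$ a bounded density.

Let $n=4^j$ and $L=n/4$, and fix a realization $a\in G$ in which $\mathbf m_j$ takes a value $m<L$. For $k<n$,
$$a_k=b_k+c_j1_{\{k=m\}}+e_k,$$
where $b$ has period $L$ and $|e_k|\le3c_{j+1}$. With $q$ as in (\ref{rec}), let $F(z)=(z^L-1)q(z)=\sum_lF_lz^l$. For $0\le i<L$ we have $\sum_lF_la_{i+l}=0$ by (\ref{rec}), and $\sum_lF_lb_{i+l}=0$ by periodicity. Subtracting, for $i=0,\dots,m$, we find
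\begin{equation}\label{small}
|F_l|\le3\cdot10^{-3n}\,\|F\|_1,\qquad 0\le l\le m,
\end{equation}
where $\|F\|_1=\sum_l|F_l|$.

Suppose that $F$ has only $d\le m$ roots in $|z|<1/2$. Rescale $F$ so that $F=uv$, where $u$ is monic with these $d$ roots and $v=\prod(1-z/\alpha)$ over the other roots $\alpha$. Then $\|F\|_1\le3^n$. The Taylor coefficients of $1/v$ are dominated by those of $(1-2z)^{-n}$. Evaluating the latter at $z=1/4$ shows that the coefficients of order at most $d$ have total modulus at most $4^d2^n\le8^n$. By (\ref{small}), the coefficient of $z^d$ in $u=F/v$ now gives
$$1\le8^n\cdot3\cdot10^{-3n}\cdot3^n<1,$$
which is absurd. So $F$, and hence $q$, has at least $m+1$ roots in $|z|<1/2$. Each value of $m$ has probability $1/n$, so
$$\mu_n(\{|z|<1/2\})\ge\frac1{pn}\sum_{m<L}(m+1)\ge\frac{L^2}{n^2}=\frac1{16},$$
which is (\ref{cex}).

\end{document}
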